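# Orthogonal regularization with the power method: what does SRIP promote on horizontal matrices?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The SRIP regularizer is the spectral norm of $\mathbf W^\top\mathbf W-\mathbf I_p$, for a weight matrix $\mathbf W\in\mathbb R^{n\times p}$. For horizontal matrices ($n<p$), it is known to be constant around those with orthonormal rows. In training, however, the norm is replaced by a few power iterations from a random vector. We ask what this approximate regularizer promotes.**

**We prove that it repels matrices with orthonormal rows. Its local minimizers are all global, and they are exactly the matrices with singular values in $\{\sqrt{1-\tau},\sqrt{1+\tau}\}$, for a constant $\tau\in(0,1)$ that tends to one as the number of iterations grows. We also determine the limit of the gradient flow. The same analysis identifies the exact worst case for the mean error of the randomized power method, in every dimension and for every number of iterations.**

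## I. Introduction

Orthogonal regularizers are used in deep learning to keep weight matrices well conditioned. Among those compared by Bansal, Chen and Wang [1], the SRIP (*Spectral Restricted Isometry Property*) regularizer gave the best accuracy in most experiments, and it was designed to apply to matrices of any shape. Massart [2] later showed that, for horizontal matrices, it is minimized whenever all singular values lie in $[0,\sqrt2]$.

This last result concerns the exact spectral norm, whereas [1] approximates the norm by the power method. On a region where the exact regularizer is constant, the whole gradient comes from the approximation error. This paper determines where that gradient leads.

### A. Mathematical formulation

Let $\mathbf W\in\mathbb R^{n\times p}$, with $n<p$, and let $\mathbf\Delta=\mathbf W^\top\mathbf W-\mathbf I_p$. After $k$ matrix-vector products from a starting vector $\mathbf g$, the power method estimates $\|\mathbf\Delta\|_2$ by

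$$\rho_k(\mathbf W,\mathbf g)=\frac{\|\mathbf\Delta^k\mathbf g\|}{\|\mathbf\Delta^{k-1}\mathbf g\|}.$$

One pass of the procedure in [1, Sec. 3.4] gives $k=2$, and two passes give $k=4$. We assume that $\mathbf g$ is a standard Gaussian vector, drawn anew at each training step. Differentiating through the iterations then produces a stochastic gradient of

$$\mathcal R_k(\mathbf W)=\mathbb E\left[\rho_k(\mathbf W,\mathbf g)^{2\gamma}\right].\tag{1}$$

The exponent $\gamma\in(0,1]$ is fixed throughout. The choice $\gamma=1/2$ corresponds to SRIP, and $\gamma=1$ to its square.

For $\gamma=1$, this family connects two regularizers studied in [2]. Its first member is $\mathcal R_1=\|\mathbf\Delta\|_{\mathrm F}^2/p$, a multiple of the soft orthogonality regularizer, and $\mathcal R_k\to\|\mathbf\Delta\|_2^2$ as $k\to\infty$. Matrices with orthonormal rows minimize both. We will see that they locally maximize every member in between. From now on, $k\ge2$.

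### B. Related results in the literature

The closest results are the description of the minimizers of the exact SRIP regularizer [2, Prop. II.4] and the analysis of the randomized power method by Kuczyński and Woźniakowski [3].

For a positive definite matrix of size $p\ge8$, the authors of [3] bound the mean relative error of the Rayleigh quotient after $\ell$ iterations by $0.871\ln p/\ell$. The constant improves to about $0.564$ for large $p$. Using matrices with two distinct eigenvalues, they also obtain a lower bound asymptotic to $0.5\ln p/\ell$. Later accounts include [4], [5] and [6]; in particular, [5] gives an upper bound of the form $(\frac12\ln p+\ln\ell+O(1))/\ell$.

It is also shown in [3] that a matrix with two distinct eigenvalues maximizes the probability that the error exceeds a prescribed tolerance. That matrix depends on the tolerance, so the argument does not identify the worst case for the mean. To our knowledge, neither this worst case nor the minimizers of (1) have been determined before.

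### C. Contributions

We prove the following, for all $n<p$ and $k\ge2$.

- Matrices with orthonormal rows are local maximizers of $\mathcal R_k$.
- There is a constant $\tau\in(0,1)$ such that the local minimizers of $\mathcal R_k$ are exactly the matrices whose squared singular values all equal $1-\tau$ or $1+\tau$. They are all global minimizers. When both values occur, the condition number is of order $\sqrt k$ for fixed $n$ and $p$.
- The gradient flow sends singular values larger than one to $\sqrt{1+\tau}$, and those in $(0,1)$ to $\sqrt{1-\tau}$. If the power iterates are held constant during differentiation, the mean update points towards one instead.
- The mean error of the randomized power method is largest exactly when all eigenvalues but the first equal one specific multiple of it. For large $p$ and $\ell\gg\ln^2p$, the worst error is $(\ln p-\ln\ln p-1+o(1))/(2\ell)$.

## II. Minimizers of the approximate regularizer

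### A. Reduction to the singular values

Write $a=k-1$ and $m=p-n$. Let $\sigma_1,\dots,\sigma_n$ be the singular values of $\mathbf W$, in any order. The eigenvalues of $\mathbf\Delta^2$ are

$$x_i=(\sigma_i^2-1)^2\quad(i\le n),\qquad x_{n+1}=\dots=x_p=1.$$

Let $G_1,\dots,G_p$ be the squared coordinates of $\mathbf g$ in a basis of right singular vectors of $\mathbf W$. They are independent $\chi_1^2$ variables. Set

$$A=\sum_{j=1}^px_j^kG_j,\qquad B=\sum_{j=1}^px_j^aG_j,\qquad M=\frac AB.$$

Then $\rho_k^2=M$, and $\mathcal R_k(\mathbf W)=F(\mathbf x):=\mathbb E[M^\gamma]$, where $\mathbf x=(x_1,\dots,x_n)$.

The variable $M$ is a weighted mean of the nonzero numbers among $x_1,\dots,x_p$, with almost surely positive weights. This has an immediate consequence.

**Proposition II.1.** *On the open set of matrices with all singular values in $(0,\sqrt2)$, there holds $\mathcal R_k(\mathbf W)\le1$, with equality if and only if $\mathbf W\mathbf W^\top=\mathbf I_n$.*

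*Proof.* On this set, $\mathbf x\in[0,1)^n$. If $\mathbf x=\mathbf 0$, then $M=1$. Otherwise, the mean gives positive weight to a number smaller than one, so $M<1$ almost surely. □

By dominated convergence, $F$ is continuous on $[0,\infty)^n$. Replacing $\mathbf g$ by $\mathbf g/\|\mathbf g\|$ leaves $M$ unchanged, and keeps $A$ and $B$ away from zero, locally uniformly in $\mathbf x\in(0,\infty)^n$. Hence $F$ is smooth on $(0,\infty)^n$ and can be differentiated under the expectation. The same holds for $\mathcal R_k$ wherever $\mathbf\Delta$ is invertible. We obtain

$$\frac{\partial F}{\partial x_i}=\gamma x_i^{a-1}D_i,\qquad D_i=\mathbb E\left[M^{\gamma-1}(kx_i-aM)\frac{G_i}{B}\right].\tag{2}$$

Since $M\le\max_{j\le p}x_j$ and $a<k$,

$$D_i>0\quad\text{whenever}\quad x_i=\max_{j\le p}x_j.\tag{3}$$

### B. Critical points have equal coordinates

The function $F$ is symmetric but not convex, so symmetry alone does not locate its minimizers. The main step is the following comparison of partial derivatives, in the spirit of the Schur–Ostrowski criterion [7]. Its proof uses the classical Laplace transform method for ratios of quadratic forms, see, e.g., [8].

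**Proposition II.2.** *Let $n\ge2$ and $\mathbf x\in(0,1)^n$, with $x_1=\min_jx_j$ and $x_2>x_1$. Then $D_2>D_1$.*

*Proof.* We first remove the exponent $\gamma$. For $z\ge0$, define

$$v_j=x_j^a+zx_j^k,\qquad C=B+zA=\sum_{j=1}^pv_jG_j,\qquad J_i(z)=\mathbb E\,\frac{G_i(kx_iB-aA)}{C^2}.$$

If $\gamma=1$, then $D_i=J_i(0)$. If $\gamma<1$, a change of variable gives

$$M^{\gamma-1}=c_\gamma\int_0^\infty\frac{z^{-\gamma}}{(1+zM)^2}\,dz$$

for a constant $c_\gamma>0$. By Fubini's theorem, $D_i=c_\gamma\int_0^\infty z^{-\gamma}J_i(z)\,dz$. It therefore suffices to show that $J_2(z)>J_1(z)$ for each $z\ge0$.

We need two facts on Gaussian vectors. For $u>0$, let $r_j=(1+2uv_j)^{-1}$ and $\Phi=\prod_jr_j^{1/2}$. For $i\ne j$, there holds

$$\mathbb E[G_ie^{-uC}]=\Phi r_i,\qquad\mathbb E[G_iG_je^{-uC}]=\Phi r_ir_j.$$

Moreover, $r_1-r_2=2u(v_2-v_1)r_1r_2>0$. Using $C^{-1}=\int_0^\infty e^{-uC}du$ and $C^{-2}=\int_0^\infty ue^{-uC}du$, we deduce that

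$$\mathbb E\,\frac{G_1-G_2}{C}=2(v_2-v_1)\,\mathbb E\,\frac{G_1G_2}{C^2},\tag{4}$$

$$\mathbb E\,\frac{(G_1-G_2)G_j}{C^2}\ge0\qquad(j\ge3).\tag{5}$$

Now let $d=x_2-x_1$ and $q=a+kzx_1$, so that $k(1+zx_1)=q+1$. Let also

$$Y=A-x_1B=\sum_{j=2}^p(x_j-x_1)x_j^aG_j,$$

whose coefficients are nonnegative. Comparing the coefficients of $A$ and $B$ shows that

$$(1+zx_1)(kx_iB-aA)=x_1C+(q+1)(x_i-x_1)B-qY.$$

Consequently,

$$(1+zx_1)(J_2-J_1)=(q+1)d\,\mathbb E\,\frac{G_2B}{C^2}+q\,\mathbb E\,\frac{(G_1-G_2)Y}{C^2}-x_1\mathbb E\,\frac{G_1-G_2}{C}.$$

The first term on the right is strictly larger than $qd\,\mathbb E[G_2(x_1^aG_1+x_2^aG_2)/C^2]$. By (5), the second is at least $qdx_2^a\,\mathbb E[(G_1-G_2)G_2/C^2]$. When these two bounds are added, the terms in $G_2^2$ cancel. Applying (4) to the third term gives

$$(1+zx_1)(J_2-J_1)>\Big(qd(x_1^a+x_2^a)-2x_1(v_2-v_1)\Big)\,\mathbb E\,\frac{G_1G_2}{C^2}.$$

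Finally, $s\mapsto s^a$ is convex, so the trapezoidal rule overestimates its integral:

$$\begin{aligned}qd(x_1^a+x_2^a)&\ge2\int_{x_1}^{x_2}(a+kzx_1)s^a\,ds\\&\ge2x_1\int_{x_1}^{x_2}\left(as^{a-1}+kzs^a\right)ds=2x_1(v_2-v_1).\end{aligned}$$

Thus $J_2>J_1$. □

### C. Uniqueness of the critical point

It remains to study $F$ on multiples of the all-ones vector $\mathbf 1$. Let

$$G=\sum_{j\le n}G_j,\qquad Z=\sum_{j>n}G_j,\qquad T=\frac GZ,\qquad\beta(\xi)=\frac{\xi}{1+\xi}.$$

For $b>0$, the density of $bT$ is proportional to $\xi^{n/2-1}(b+\xi)^{-p/2}$.

We use Chebyshev's covariance inequality in the following form. If a probability density on $(0,\infty)$ is multiplied by a positive nondecreasing function and renormalized, then the mean of a nondecreasing function does not decrease, and the mean of a nonincreasing function does not increase.

**Lemma II.3.** *Let $\omega$ and $\phi$ be bounded continuous functions on $(0,\infty)$, with $\omega$ positive and $\phi$ nonincreasing. Then $\mathbb E[\omega(bT)\phi(bT)]/\mathbb E[\omega(bT)]$ is nonincreasing in $b>0$.*

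*Proof.* Passing from $b$ to $b'>b$ multiplies the weighted density by a constant times $((b+\xi)/(b'+\xi))^{p/2}$, which is increasing in $\xi$. □

**Proposition II.4.** *The function $F$ has exactly one critical point in $(0,\infty)^n$. It equals $x_*\mathbf 1$, where $x_*\in(0,1)$ is the unique minimizer on $[0,1]$ of*

$$f(x)=F(x\mathbf 1)=\mathbb E\left[\left(\frac{Z+x^kG}{Z+x^aG}\right)^{\gamma}\right].\tag{6}$$

*Proof.* By (3), any critical point lies in $(0,1)^n$. By Proposition II.2, it has the form $x\mathbf 1$. By symmetry, $x\mathbf 1$ is critical if and only if $f'(x)=0$. Since $f(0)=f(1)=1$ and $f<1$ in between, every minimizer of $f$ on $[0,1]$ is a zero of $f'$ in $(0,1)$. We show that there is only one such zero.

Let $\zeta_x(\xi)=(x^{-1}+\xi)/(1+\xi)$. At the point $x\mathbf 1$, there holds $M=x\zeta_x(x^aT)$ and $G/B=x^{-a}\beta(x^aT)$. Summing (2) over $i$, we find that $f'(x)=0$ if and only if $Q(x,x^a)=k/a$, where

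$$Q(x,b)=\frac{\mathbb E[\beta(bT)\zeta_x(bT)^{\gamma}]}{\mathbb E[\beta(bT)\zeta_x(bT)^{\gamma-1}]}.$$

For fixed $b$, the numerator is strictly decreasing in $x$ and the denominator is nondecreasing, because $0<\gamma\le1$. For fixed $x<1$, the function $\zeta_x$ is decreasing. Lemma II.3, with $\omega=\beta\zeta_x^{\gamma-1}$ and $\phi=\zeta_x$, then shows that $Q$ is nonincreasing in $b$. Hence $x\mapsto Q(x,x^a)$ is strictly decreasing on $(0,1)$. □

### D. Characterization of the minimizers

We can now state the main result. Let $\tau=\sqrt{x_*}$, which depends only on $n$, $p$, $k$ and $\gamma$.

**Theorem II.5.** *Let $\mathbf W\in\mathbb R^{n\times p}$, with $n<p$, and let $k\ge2$. The following are equivalent:*

1. *$\mathbf W$ is a local minimizer of $\mathcal R_k$;*
2. *$\mathbf W$ is a global minimizer of $\mathcal R_k$;*
3. *every singular value of $\mathbf W$ equals $\sqrt{1-\tau}$ or $\sqrt{1+\tau}$.*

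*Proof.* Let $\mathbf W$ be a local minimizer. We perturb its singular values and keep its singular vectors fixed.

Suppose that $x_i=0$ for some $i$. A small change of $\sigma_i$ makes $x_i$ positive and smaller than all other nonzero $x_j$. This strictly decreases the weighted mean $M$ almost surely, a contradiction. Hence $\mathbf x\in(0,\infty)^n$.

Suppose next that the largest coordinate $x_i$ of $\mathbf x$ is at least one. Moving $\sigma_i$ slightly towards one decreases $x_i$, and so decreases $F$ by (3). This is again a contradiction, so $\mathbf x\in(0,1)^n$.

No $\sigma_i$ is then equal to zero or one, so $dx_i/d\sigma_i\ne0$ and $\mathbf x$ is a critical point of $F$. Proposition II.4 gives $\mathbf x=x_*\mathbf 1$, which is statement 3.

If $x_i=\max_{j\le p}x_j$, then $M\ge x_iG_i/\|\mathbf g\|^2$. The continuous function $\mathcal R_k$ therefore tends to infinity with $\|\mathbf W\|_2$, and has a global minimizer. That minimizer satisfies statement 3, and all matrices satisfying statement 3 have the same value $f(x_*)$. Thus 3 implies 2, which implies 1. □

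The minimizers form $n+1$ families, according to the number of singular values larger than one. Two families consist of rescaled matrices with orthonormal rows. In the other $n-1$, the condition number is

$$\kappa=\sqrt{\frac{1+\tau}{1-\tau}}=\frac{1+\tau}{\sqrt{1-x_*}}.$$

The next result locates $x_*$ without any integration.

**Proposition II.6.** *There holds*

$$kx_*+\mu x_*^k=k-1\tag{7}$$

*for some $\mu\ge(n+2)/m$, and $\mu\le(n+2)/(m-4)$ if $m\ge5$. Moreover, for all $m\ge1$,*

$$\frac1k<1-x_*<\frac{p+2}{m(k-1)},\qquad\text{so that}\qquad\sqrt{\frac{m(k-1)}{p+2}}<\kappa<2\sqrt k.\tag{8}$$

*Proof.* Write $x=x_*$ and $h(\xi)=(1+x^k\xi)^{\gamma-1}(1+x^a\xi)^{-\gamma-1}$. The equation $\sum_iD_i=0$ reads

$$\mathbb E\left[h(T)\,T\,(kx-a+x^kT)\right]=0.$$

This is (7), where $\mu$ is the mean of the density proportional to $h(\xi)\xi^{n/2}(1+\xi)^{-p/2}$.

The function $(1+\xi)^2h(\xi)$ is increasing, since $x<1$. So $\mu$ is at least the mean of the density proportional to $\xi^{n/2}(1+\xi)^{-p/2-2}$, which is $(n+2)/m$. The function $h$ is decreasing. So, for $m\ge5$, $\mu$ is at most the mean of the density proportional to $\xi^{n/2}(1+\xi)^{-p/2}$, which is $(n+2)/(m-4)$.

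Equation (7) gives $1-x>1/k$. For the upper bound, write $\beta=\beta(x^aT)$, so that $kx-aM=x-a(1-x)(1-\beta)$. Since $x\le M\le1$, the equation $\sum_iD_i=0$ yields

$$a(1-x)=x\,\frac{\mathbb E[M^{\gamma-1}\beta]}{\mathbb E[M^{\gamma-1}\beta(1-\beta)]}\le x^\gamma\frac{\mathbb E[\beta]}{\mathbb E[\beta(1-\beta)]}.$$

By Lemma II.3, the last quotient does not decrease when $x^aT$ is replaced by $T$. It then equals $(p+2)/m$, because $\beta(T)$ follows the $\mathrm{Beta}(n/2,m/2)$ distribution. □

As $k\to\infty$, the two optimal singular values thus tend to $0$ and $\sqrt2$. These are the endpoints of the interval found in [2] for the exact regularizer.

## III. Interpretation for training

### A. Limit of the gradient flow

We first determine which minimizer is reached from a given initialization.

**Proposition III.1.** *Let $\mathbf W(0)=\mathbf U\begin{pmatrix}\mathbf\Sigma&\mathbf 0\end{pmatrix}\mathbf V^\top$ be a singular value decomposition, with no singular value equal to zero or one. The solution of $\dot{\mathbf W}=-\nabla\mathcal R_k(\mathbf W)$ exists for all $t\ge0$ and converges to $\mathbf U\begin{pmatrix}\mathbf\Sigma_\infty&\mathbf 0\end{pmatrix}\mathbf V^\top$, where $\mathbf\Sigma_\infty$ is diagonal and*

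$$(\mathbf\Sigma_\infty)_{ii}=\sqrt{1+\tau\,\mathrm{sign}(\mathbf\Sigma_{ii}-1)}.$$

*Proof.* The function $\mathcal R_k$ is invariant under left and right orthogonal transformations. The matrix $\begin{pmatrix}\mathbf\Sigma&\mathbf 0\end{pmatrix}$ is fixed by a simultaneous sign change of row $i$ and column $i$, and by a sign change of any column $j>n$. Its gradient is fixed by the same operations, and is therefore diagonal. So the flow preserves $\mathbf U$ and $\mathbf V$, and by (2),

$$\dot\sigma_i=-4\gamma\sigma_i(\sigma_i^2-1)x_i^{a-1}D_i,\qquad\dot x_i=-16\gamma\sigma_i^2x_i^aD_i.\tag{9}$$

We show that $\mathbf x$ stays in a box $[\varepsilon,K]^n$. Choose $K>\max_{j\le p}x_j(0)$ and $0<\varepsilon<\min_{j\le p}x_j(0)$. At a point of the box with $x_i=K$, we have $\dot x_i<0$ by (3).

Consider now a point of the box with $x_i=\varepsilon$. Condition on the ratios $G_j/G$, $j\le n$, which are independent of $T$, and let $b=\sum_{j\le n}x_j^aG_j/G\le K^a$. Then

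$$\frac{G_i}{B}=\frac{G_i}{bG}\,\beta(bT),\qquad M\ge\varepsilon,\qquad M\ge\frac ZB=\frac1{1+bT}.$$

It follows that $M^{\gamma-1}(kx_i-aM)\le k\varepsilon^\gamma-a(1+bT)^{-\gamma}$. By Lemma II.3, the mean of $(1+bT)^{-\gamma}$ with weight $\beta(bT)$ is at least its value $c>0$ at $b=K^a$. Taking $\varepsilon$ so small that $k\varepsilon^\gamma<ac$, we get $D_i<0$ and $\dot x_i>0$.

The box is therefore invariant. Hence the solution exists for all times, and no $\sigma_i$ crosses one. Each $\sigma_i$ also stays positive, since $\dot\sigma_i/\sigma_i$ is bounded.

The limit points of the bounded gradient trajectory $(\sigma_1(t),\dots,\sigma_n(t))$ form a nonempty compact set $\Lambda$ of equilibria. By (3) and (9), all $x_j\le1$ on $\Lambda$. At a point of $\Lambda$ with $\sigma_i=0$, we would thus have $x_i=1=\max_jx_j$, and $D_i>0$. By compactness, there is $\delta\in(0,1)$ such that $D_i>0$ at all points within distance $\delta$ of $\Lambda$ that satisfy $0\le\sigma_i<\delta$. For large times, (9) then shows that $\sigma_i$ increases whenever it is smaller than $\delta$.

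So no point of $\Lambda$ has a zero coordinate, and all $D_i$ vanish on $\Lambda$. Proposition II.4 gives $\mathbf x(t)\to x_*\mathbf 1$. □

In particular, take any small perturbation of a matrix with orthonormal rows that moves each singular value off one, some up and some down. The flow drives its condition number to $\kappa$, however small the perturbation.

### B. Size of the effect

The experiments in [2] single out two layers of a Wide ResNet, of sizes $160\times1440$ and, after transposition, $16\times160$. For both sizes, Proposition II.6 gives $0.125\le\mu\le0.1286$. Solving (7) yields Table I.

TABLE I: Optimal singular values for these two sizes and any $\gamma\in(0,1]$, to two decimals.

| $k$ | $\tau$ | $\sqrt{1-\tau}$ | $\sqrt{1+\tau}$ | $\kappa$ |
|---|---|---|---|---|
| 2 | 0.70 | 0.55 | 1.30 | 2.36 |
| 4 | 0.86 | 0.37 | 1.36 | 3.65 |
| 20 | 0.97 | 0.16 | 1.40 | 8.64 |

### C. Restoring orthogonality

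A first remedy is to apply the power method to $\mathbf W\mathbf W^\top-\mathbf I_n$, as done for instance in [9]. With the convention $0/0=0$, the mean estimate then vanishes exactly when the rows are orthonormal.

A second remedy needs no transposition. Let $\mathbf u$ and $\mathbf v$ be the unit vectors in the directions of $\mathbf\Delta^k\mathbf g$ and $\mathbf\Delta^{k-1}\mathbf g$, so that $\rho_k=\mathbf u^\top\mathbf\Delta\mathbf v$. One may hold them constant during differentiation, as is customary in spectral normalization [10].

**Proposition III.2.** *Let $\mathbf W=\mathbf U\begin{pmatrix}\mathbf\Sigma&\mathbf 0\end{pmatrix}\mathbf V^\top$ have no singular value equal to one. The gradient of $(\mathbf u^\top\mathbf\Delta\mathbf v)^{2\gamma}$ with $\mathbf u$ and $\mathbf v$ held constant has mean $\mathbf U\begin{pmatrix}\mathbf S&\mathbf 0\end{pmatrix}\mathbf V^\top$, where $\mathbf S$ is diagonal and*

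$$\mathbf S_{ii}=4\gamma\sigma_i(\sigma_i^2-1)^{2k-1}\,\mathbb E\left[M^{\gamma-1}G_i/B\right].$$

*Proof.* This gradient is $2\gamma M^{\gamma-1/2}\mathbf W(\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top)$. In the basis $\mathbf V$, the product $u_iv_j$ with $j\ne i$ is odd in the $i$th coordinate of $\mathbf g$, while $M$ is even. These terms therefore have zero mean. For $i\le n$, there holds $u_iv_i=(\sigma_i^2-1)^{2k-1}G_i/(B\sqrt M)$. □

For $\sigma_i>0$, the entry $\mathbf S_{ii}$ has the sign of $\sigma_i-1$, so the mean descent direction moves $\sigma_i$ towards one. Two implementations that return the same value of the regularizer can thus move the weights in opposite directions.

## IV. Worst case of the randomized power method

Let $\mathbf H\in\mathbb R^{p\times p}$, $p\ge2$, be nonzero, symmetric and positive semidefinite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. The mean relative error studied in [3], after $\ell\ge1$ iterations, is

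$$\mathrm{err}_\ell(\mathbf H)=\mathbb E\left[1-\frac{\mathbf g^\top\mathbf H^{2\ell+1}\mathbf g}{\lambda_1\,\mathbf g^\top\mathbf H^{2\ell}\mathbf g}\right].$$

In this section, we take $n=p-1$, $k=2\ell+1$ and $\gamma=1$. Thus $G\sim\chi^2_{p-1}$ and $Z\sim\chi^2_1$.

**Corollary IV.1.** *The error $\mathrm{err}_\ell(\mathbf H)$ is maximal if and only if $\lambda_2=\dots=\lambda_p=x_*\lambda_1$. Its maximum is*

$$e_{p,\ell}=\max_{0\le x\le1}\,(1-x)\,\mathbb E\,\frac{x^{2\ell}G}{Z+x^{2\ell}G}.\tag{10}$$

*Proof.* There holds $\mathrm{err}_\ell(\mathbf H)=1-F(\lambda_2/\lambda_1,\dots,\lambda_p/\lambda_1)$. Every $\mathbf x\in[0,1]^n$ arises from some $\mathbf W$. By Theorem II.5, $x_*\mathbf 1$ is therefore the only minimizer of $F$ on $[0,1]^n$. Formula (10) follows from (6). □

This formula closes the asymptotic gap between the upper and lower bounds of [3], and gives two further terms.

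**Proposition IV.2.** *As $p\to\infty$, uniformly in $\ell\ge1$,*

$$e_{p,\ell}\le\frac{\ln p-\ln\ln p-1+o(1)}{2\ell},$$

*with equality if $\ell/\ln^2p\to\infty$.*

*Proof.* Let $L=\ln n$, and write $x^{2\ell}=b/n$ with $0<b\le n$. Then $2\ell(1-x)\le L-\ln b$. By Jensen's inequality in $G$, the expectation in (10) is at most $\psi(b)=\mathbb E[b/(Z+b)]$.

Bounding the Gaussian density by $(2\pi)^{-1/2}$ gives $\psi(b)\le\sqrt{\pi b/2}$. The Cauchy–Schwarz inequality gives

$$1-\psi(b)=\mathbb E\,\frac Z{Z+b}\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z(Z+b)]}=\frac1{b+3}.$$

For $b\le1/4$, the first bound yields $(L-\ln b)\psi(b)\le\sqrt{\pi/8}\,L+O(1)$. For $1/4\le b\le\sqrt L$, the second yields $(L-\ln b)\psi(b)\le L-\sqrt L+O(1)$. For $b\ge\sqrt L$, it yields, uniformly in $b$,

$$(L-\ln b)\psi(b)\le L-\ln(b+3)-\frac L{b+3}+o(1)\le L-\ln L-1+o(1),$$

because $\ln y+L/y\ge\ln L+1$ for all $y>0$. This proves the upper bound.

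For the lower bound, take $b=L$, which is essentially the test matrix of [3]. Then $2\ell(1-x)=L-\ln L+O(L^2/\ell)$. Since $\mathbb E[Z/G]=1/(n-2)$, Jensen's inequality in $Z/G$ shows that the expectation in (10) is at least

$$\frac{L/n}{L/n+1/(n-2)}=1-\frac{1+o(1)}{L}.$$

When $L^2/\ell\to0$, the product of these two quantities is $L-\ln L-1+o(1)$. □

## V. Conclusion

On horizontal matrices, minimizing the power method approximation of SRIP amounts to searching for the spectrum on which the power method performs worst. We determined this spectrum exactly. It consists of two admissible singular values, which tend to $0$ and $\sqrt2$ as the number of iterations grows, and the gradient flow reaches them from almost every initialization.

These results concern the regularizer alone, averaged over a fresh starting vector. They do not cover warm starts, finite step sizes or the interaction with a training loss. Whether the splitting of singular values helps or harms accuracy remains an experimental question.
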